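# Least Norms of the Successive Overrelaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infimum of the norm of $m$ iterations of the successive overrelaxation method, with a fixed relaxation parameter, is determined exactly. It is taken over the positive definite matrices, of all orders, whose Jacobi matrix has a given largest eigenvalue, and it is the same in each of the norms studied by Kincaid [10]. In the energy norm, for a fixed error reduction and as this eigenvalue tends to one, the resulting least number of iterations is attained asymptotically by reordering suitable matrices of red-black form.

**1. Introduction.** The error left by $m$ iterations of the successive overrelaxation (SOR) method is governed by a norm of the $m$th power of its iterative matrix $\mathcal L_\omega$. For matrices in red-black form, such norms were computed at the optimum parameter by Golub and Varga [4] and Young [14], among others, and at all smaller parameters by Kincaid [10]. The minimization of the Euclidean norm over the parameter was later treated by Hadjidimos and Neumann [5] and Hadjidimos and Stratis [6]. Here we ask how far these norms can be lowered when the red-black form is given up.

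Let $A$ be real, symmetric and positive definite, let $D=\operatorname{diag}A$, and let $B=I-D^{-1}A$. We write $S(\cdot)$ for the spectral radius and $\bar\mu$ for the *largest eigenvalue* of $B$. Thus $1-\bar\mu$ is the smallest eigenvalue of $D^{-1}A$. The matrix $A$ has *Property A* if a reordering of the unknowns and equations brings it to the red-black form

$$
\begin{pmatrix}D_1&H_1\\ H_2&D_2\end{pmatrix},\qquad D_1,\ D_2\ \text{diagonal}.\tag{1.1}
$$

In that case $\bar\mu=S(B)$, but in general $S(B)$ may be larger. As in [10], we use the norms

$$
\|X\|_{A_\beta^{1/2}}=\|A_\beta^{1/2}XA_\beta^{-1/2}\|,\qquad A_\beta=D(I-\beta B),\quad 0\le\beta\le1,\tag{1.2}
$$

where $\|\cdot\|$ is the spectral norm. The case $\beta=1$ is the energy norm, or $A^{1/2}$-norm. If $A$ has the form (1.1), then [10, Corollary 3.3]

$$
\|\mathcal L_{\omega_b}^m\|_{A^{1/2}}=r^m\{ms+(m^2s^2+1)^{1/2}\},\tag{1.3}
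$$

where $\omega_b=2/(1+(1-\bar\mu^2)^{1/2})$, $r=\omega_b-1$ and $s=r^{-1/2}-r^{1/2}$.

Our main result is that, for $m\ge1$, $0<\omega<2$, $0<\mu<1$ and $0\le\beta\le1$,

$$
\inf_{\bar\mu=\mu}\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}
=\max\left\{|\omega-1|^m,\ \frac{2-\omega-m\omega(1-\mu)}{2-\omega+m\omega(1-\mu)}\right\},\tag{1.4}
$$

the infimum being over positive definite matrices of all orders. It follows that, for fixed $0<\epsilon<1$ and $\mu\to1$, the least number of iterations with which the norm can fall below $\epsilon$ is asymptotic to

$$
\left\{\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\log(1/\epsilon)}{2(1-\mu)}\right\}^{1/2}.\tag{1.5}
$$

For the $A^{1/2}$-norm, we show that (1.5) remains correct when only matrices with Property A are admitted. In this limit, and for small $\epsilon$, reordering can therefore divide the number of iterations given by (1.3) by about $\frac12(\log(1/\epsilon))^{1/2}$, and by no more. We also characterize the limits of the sequences of $A^{1/2}$-norms, and show that the bound (1.5) fails when $\omega$ may vary between iterations.

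Work on general orderings has mostly concerned upper bounds and unfavorable examples; see Oswald [11] and Oswald and Zhou [12]. In the other direction, the first term in (1.4) is the lower bound of Kahan [9]. Varga [13] proved that consistent orderings give the best asymptotic rate under hypotheses which include $B\ge0$. The factor $(1-\mu)^{-1/2}$ in (1.5) is analogous to the square-root limit on accelerating Markov processes by lifting [2], [3]. We know of no earlier determination of (1.4) or (1.5). Our examples have very large order, which we do not estimate, and no sparsity or sign condition is imposed on them beyond Property A where stated.

**2. Successive Overrelaxation Method.** If $B=L+U$, with $L$ strictly lower and $U$ strictly upper triangular, then

$$
\mathcal L_\omega=(I-\omega L)^{-1}((1-\omega)I+\omega U),\qquad 0<\omega<2.\tag{2.1}
$$

Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes neither $\bar\mu$ nor the norms (1.2) of products of SOR matrices. We therefore take $D=I$ and $U=L^T$. We put

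$$
\sigma=(2-\omega)/\omega,\qquad\text{so that}\qquad \omega-1=(1-\sigma)/(1+\sigma),
$$

and write $\operatorname{Re}X=\frac12(X+X^*)$.

It will be useful to drop the requirement that $L$ be triangular. For any complex square matrix $L$, let

$$
A=I-L-L^*,\qquad K=L^*-L,\qquad A_\beta=(1-\beta)I+\beta A,
$$

and let $\bar\mu(L)$ be the largest eigenvalue of $L+L^*$. We call $L$ *admissible* if $A$ is positive definite, that is, if $\bar\mu(L)<1$. Each pair of a positive definite $A$ and a skew-Hermitian $K$ comes from exactly one admissible matrix, namely $L=\frac12(I-A-K)$.

For admissible $L$, we define $\mathcal L_\omega$ by (2.1) with $U=L^*$. Multiplying both factors by $2/\omega$ gives

$$
\mathcal L_\omega=(\sigma I+K+A)^{-1}(\sigma I+K-A).\tag{2.2}
$$

The inverse exists because $\operatorname{Re}(\sigma I+K+A)$ is positive definite. Hence,

$$
A^{1/2}\mathcal L_\omega A^{-1/2}=I-2(I+Y)^{-1},\qquad Y=A^{-1/2}(\sigma I+K)A^{-1/2}.\tag{2.3}
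$$

The actual SOR method is the case in which $L$ is real and strictly lower triangular.

**Lemma 2.1.** *Fix $0<\omega<2$. If $\|T\|<1$, then there is an admissible $L$, depending continuously on $T$, such that*

$$
A^{1/2}\mathcal L_\omega A^{-1/2}=T,\qquad \sigma A^{-1}=\operatorname{Re}\{(I+T)(I-T)^{-1}\}.\tag{2.4}
$$

*If $T=(1-\omega)I$, then $L=0$.*

*Proof.* Let $Y=(I+T)(I-T)^{-1}$. The matrix

$$
\operatorname{Re}Y=(I-T^*)^{-1}(I-T^*T)(I-T)^{-1}
$$

is positive definite. Put $A=\sigma(\operatorname{Re}Y)^{-1}$ and $K=A^{1/2}(Y-\operatorname{Re}Y)A^{1/2}$. Then $Y$ is the matrix in (2.3), and (2.4) follows. If $T=(1-\omega)I$, then $Y=\sigma I$, $A=I$ and $K=0$. □

**3. A Lower Bound for the Norms.** Let

$$
\phi(m,\mu,\omega)=\frac{\sigma-m(1-\mu)}{\sigma+m(1-\mu)},
$$

which is the second term in (1.4).

**Theorem 3.1.** *If $A$ is a real positive definite matrix, then, for $m\ge1$, $0<\omega<2$ and $0\le\beta\le1$,*

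$$
\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}\ge\max\{|\omega-1|^m,\ \phi(m,\bar\mu,\omega)\}.\tag{3.1}
$$

*Proof.* If $A$ has order $N$, then $\det\mathcal L_\omega=(1-\omega)^N$. This gives Kahan's bound $S(\mathcal L_\omega)\ge|\omega-1|$, and hence the first term.

Let $\delta=1-\bar\mu$, let $v_0$ be a real unit vector with $Av_0=\delta v_0$, and let $v_k=\mathcal L_\omega^kv_0$. By (2.2),

$$
(\sigma I+K)(v_{k-1}-v_k)=A(v_{k-1}+v_k).
$$

In particular, $v_1\ne v_0$. Taking the inner product with $v_{k-1}-v_k$, we obtain the classical energy identity

$$
\sigma\|v_{k-1}-v_k\|^2=v_{k-1}^TAv_{k-1}-v_k^TAv_k.\tag{3.2}
$$

Put $a=v_0^Tv_m$. Then $v_m^TAv_m\ge\delta a^2$, so the Cauchy–Schwarz inequality and (3.2) give

$$
(1-a)^2\le\|v_0-v_m\|^2\le m\sum_{k=1}^m\|v_{k-1}-v_k\|^2\le\frac{m\delta}{\sigma}(1-a^2).
$$

The sum is positive, so $|a|<1$. Dividing by $1-a$, we find $a\ge\phi(m,\bar\mu,\omega)$. Finally, $v_0$ is an eigenvector of $A_\beta$, and therefore

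$$
a=v_0^TA_\beta^{1/2}\mathcal L_\omega^mA_\beta^{-1/2}v_0\le\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}.\qquad\square
$$

**4. Approximation by Triangular Splittings.** To show that (3.1) is sharp, we shall first find good admissible matrices and then replace them by strictly triangular ones. By Schur's theorem, it is enough to make them nilpotent. The idea that connectedness of the spectrum permits approximation by nilpotents is due, for operators on Hilbert space, to Herrero [8] and to Apostol, Foiaş and Voiculescu [1]. We need a version for finite matrices, which we prove directly.

**Lemma 4.1.** *Let $\eta,\eta'>0$, and let $x,y$ be complex numbers with $|x-y|\le\eta/2$. Then there are $k\ge1$, a $k\times k$ matrix $C$ with $\|C\|\le2\eta$, and vectors $p,q$ of norm at most $\eta'$, such that $y$ is the only eigenvalue of*

$$
\begin{pmatrix}x&p^T\\ q&yI+C\end{pmatrix}.\tag{4.1}
$$

*Proof.* After a translation and a change of scale, we may suppose that $y=0$ and $\eta=1$. Let $C$ have first row $(-x,-x^2,\dots,-x^k)$, ones on the subdiagonal, and zeros elsewhere. Since $|x|\le\frac12$, we have $\|C\|\le2$. The characteristic polynomial of $C$ is

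$$
\chi(z)=z^k+xz^{k-1}+\dots+x^k .
$$

Writing $e_j$ for the coordinate vectors, we have $(zI-C)(z^{k-1},\dots,z,1)^T=\chi(z)e_1$. Thus $e_k^T(zI-C)^{-1}e_1=1/\chi(z)$.

Take $p=te_k$ and $q=te_1$, where $t^2=-x^{k+1}$. The characteristic polynomial of (4.1) is then $(z-x)\chi(z)-t^2=z^{k+1}$. Moreover, $|t|\le\eta'$ when $k$ is large. □

**Lemma 4.2.** *Let $L(t)$, $0\le t\le1$, be a continuous path of square matrices, with $L(0)$ nilpotent, and let $\eta>0$. Then there are points $1=t_0>t_1>\dots>t_J=0$ with gaps at most $\eta$, a direct sum $M$ of one or more copies of each $L(t_j)$, and a nilpotent matrix $X$, such that $\|X-M\|\le3\eta$.*

*Proof.* The spectrum varies uniformly continuously along the path. We may therefore choose the points so that each eigenvalue of $L(t_{j-1})$ lies within $\eta/2$ of an eigenvalue of $L(t_j)$.

We construct, by induction, direct sums $M_j$ of copies of $L(t_0),\dots,L(t_j)$ and matrices

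$$
X_j=M_j+E_j+F_j,\qquad \|E_j\|\le2\eta,\qquad \|F_j\|\le j\eta/J,\tag{4.2}
$$

such that every eigenvalue of $X_j$ is an eigenvalue of $L(t_j)$. We start with $X_0=M_0=L(1)$. The case $j=J$ is the lemma.

Given $X_{j-1}$, choose an orthonormal basis $u_1,\dots,u_d$ in which it is upper triangular, with diagonal elements $x_1,\dots,x_d$. For each $i$, choose an eigenvalue $y_i$ of $L(t_j)$ with $|x_i-y_i|\le\eta/2$. Let $k_i,C_i,p_i,q_i$ be given by Lemma 4.1 with $\eta'=\eta/J$. Adjoin $k_i$ new copies of $L(t_j)$ as direct summands, both to $M_{j-1}$ and to $X_{j-1}$. In each of these copies choose a unit eigenvector for $y_i$, and let $V_i$ be the span of these $k_i$ orthonormal vectors. When this has been done for all $i$, call the enlarged matrices $M_j$ and $X'$.

We obtain $X_j$ by adding to $X'$, for each $i$, the operator which has matrix

$$
\begin{pmatrix}0&0\\0&C_i\end{pmatrix}+\begin{pmatrix}0&p_i^T\\ q_i&0\end{pmatrix}\tag{4.3}
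$$

on $\operatorname{span}\{u_i\}\oplus V_i$ and vanishes on the orthogonal complement. These $d$ subspaces are mutually orthogonal. The first terms in (4.3) act only on the new summands, so they may be included in $E_j$ without increasing the bound $2\eta$. The second terms together have norm at most $\eta/J$, and we include them in $F_j$. This gives (4.2).

The subspaces

$$
W_i=\operatorname{span}\{u_1,\dots,u_i\}\oplus V_1\oplus\dots\oplus V_i,\qquad W_0=\{0\},
$$

are invariant under both $X'$ and $X_j$. On $W_i/W_{i-1}$, the map induced by $X_j$ has the matrix (4.1), whose only eigenvalue is $y_i$. On the quotient of the whole space by $W_d$, the maps induced by $X_j$ and $X'$ coincide. Since $W_d$ contains the space on which $X_{j-1}$ acts, this last map is a quotient of a direct sum of copies of $L(t_j)$. Hence, all eigenvalues of $X_j$ are eigenvalues of $L(t_j)$. □

By a *norm function* we mean a function of an admissible matrix $L$ of the form

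$$
f(L)=\|\mathcal L_{\omega_m}\cdots\mathcal L_{\omega_1}\|_{A_\beta^{1/2}},
$$

with $m\ge1$, $\omega_1,\dots,\omega_m\in(0,2)$ and $\beta\in[0,1]$ fixed.

**Theorem 4.3.** *If $L(t)$, $0\le t\le1$, is a continuous path of admissible matrices with $L(0)$ nilpotent, then there are real, strictly lower triangular, admissible matrices $L_k$ such that*

$$
\lim_{k\to\infty}f(L_k)=\max_{0\le t\le1}f(L(t))\tag{4.4}
$$

*for every norm function $f$, and also for $f=\bar\mu$. If each $L(t)$ is unitarily similar to $-L(t)$, then the matrices $I-L_k-L_k^T$ may be taken to have Property A.*

*Proof.* Each such $f$ is unchanged by unitary similarity and by complex conjugation, and $f(L\oplus L')=\max\{f(L),f(L')\}$.

Moreover, $f$ is uniformly continuous on each set

$$
\{L:\ \|L\|\le R,\ \ I-L-L^*\ge dI\},\qquad 0<d\le1,\tag{4.5}
$$

with a modulus of continuity that is independent of the order. Indeed, on this set $\|(\sigma I+K+A)^{-1}\|\le1/d$ and $A_\beta\ge dI$. The assertion follows from the identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ and from the inequality $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for positive definite $P,Q$.

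Take $X$ and $M$ from Lemma 4.2 with $\eta=1/k$, and apply the following operations to both.

1. Make a unitary similarity which takes $X$ to strictly lower triangular form.
2. Replace each element $a+ib$ by the block $\begin{pmatrix}a&-b\\ b&a\end{pmatrix}$.
3. Under the last hypothesis of the theorem only, replace each element $a$ of the result by $\begin{pmatrix}0&a\\ a&0\end{pmatrix}$.

Up to unitary similarity, the second operation takes a matrix $P$ to $P\oplus\bar P$, and the third takes $P$ to $P\oplus(-P)$.

Let $L_k$ and $M^{(k)}$ be the resulting matrices. Then $L_k$ is real and strictly lower triangular, $\|L_k-M^{(k)}\|\le3/k$, and $f(M^{(k)})=\max_jf(L(t_j))$. By compactness of the path, $L_k$ and $M^{(k)}$ lie in one fixed set (4.5) for all large $k$. We discard the earlier terms, and (4.4) follows.

After the third operation, $L_k$ couples only indices of opposite parity. This gives Property A. □

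**Corollary 4.4.** *Let $0<\mu<1$, and let $L(t)$ be a continuous path of square matrices, with $L(0)$ nilpotent and $\bar\mu(L(0))<\mu\le\bar\mu(L(1))$. Then there are real, strictly lower triangular matrices $L_k$ with $\bar\mu(L_k)=\mu$ such that, for every norm function $f$,*

$$
\lim_{k\to\infty}f(L_k)\le\sup\{f(L(t)):L(t)\ \text{admissible}\}.
$$

*The statement about Property A in Theorem 4.3 also holds here.*

*Proof.* Stop the path at the first point where $\bar\mu=\mu$, and apply Theorem 4.3. Then $\bar\mu(L_k)\to\mu$. Now multiply $L_k$ by $\mu/\bar\mu(L_k)$. This factor tends to one, so the uniform continuity on (4.5) shows that the limits are unchanged. □

**5. Least Norms of the SOR Method.** We can now prove (1.4).

**Theorem 5.1.** *If $m\ge1$, $0<\omega<2$ and $0<\mu<1$, then there is a sequence of real positive definite matrices, each with $\bar\mu=\mu$, along which*

$$
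\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}\to\max\{|\omega-1|^m,\ \phi(m,\mu,\omega)\}\tag{5.1}
$$

*for every $0\le\beta\le1$.*

*Proof.* Write $\phi=\phi(m,\mu,\omega)$, and choose $a$ with $\max\{\phi,0\}<a<1$. Define the $m\times m$ matrix $P$ by

$$
Pe_j=e_{j+1}\quad(j<m),\qquad Pe_m=ae_1 .
$$

Then $\|P\|\le1$ and $P^m=aI$. The matrix

$$
(I-P)^{-1}=(1-a)^{-1}(I+P+\dots+P^{m-1})
$$

has elements $1/(1-a)$ on and below the diagonal, and $a/(1-a)$ above it. Since $(I+P)(I-P)^{-1}=2(I-P)^{-1}-I$, every element of $\operatorname{Re}\{(I+P)(I-P)^{-1}\}$ equals $(1+a)/(1-a)$. Its largest eigenvalue is therefore

$$
m\,\frac{1+a}{1-a}>m\,\frac{1+\phi}{1-\phi}=\frac{\sigma}{1-\mu}.
$$

By (2.4) and continuity, for some $t_1<1$ close to one the admissible matrix belonging to $T=t_1P$ has $\bar\mu>\mu$.

Let $T$ move along straight segments from $(1-\omega)I$ to $0$, and from $0$ to $t_1P$. Lemma 2.1 gives a path of admissible matrices which starts at $L=0$. At every point of it, $T^m$ is a scalar multiple of $I$, the scalar having modulus at most $\max\{|\omega-1|^m,a\}$. The matrix $\mathcal L_\omega^m$ is the same multiple of $I$, and so satisfies this bound in every norm (1.2).

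Corollary 4.4 now gives real positive definite matrices with $\bar\mu=\mu$ whose norms satisfy the same bound in the limit. The continuity estimates in Section 4 are uniform in $\beta$. Letting $a$ decrease to $\max\{\phi,0\}$, taking a diagonal sequence and using Theorem 3.1, we obtain (5.1). □

For $0<\epsilon<1$, put

$$
c=\tfrac12\log(1/\epsilon),\qquad\text{so that}\qquad\tanh c=(1-\epsilon)/(1+\epsilon).
$$

Let $m^*(\mu,\epsilon)$ be the least $m$ such that $\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}<\epsilon$ for some $0<\omega<2$ and some real positive definite $A$ with $\bar\mu=\mu$.

**Corollary 5.2.** *For $0<\mu<1$ and every $0\le\beta\le1$, the number $m^*(\mu,\epsilon)$ is the least positive integer $m$ with*

$$
m(1-\mu)>\tanh c\,\tanh(c/m).\tag{5.2}
$$

*Hence, for fixed $\epsilon$,*

$$
m^*(\mu,\epsilon)\sim\left(\frac{c\tanh c}{1-\mu}\right)^{1/2},\qquad\mu\to1.\tag{5.3}
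$$

*Proof.* The inequality $|\omega-1|^m<\epsilon$ means that $\tanh(c/m)<\sigma<\coth(c/m)$. The inequality $\phi<\epsilon$ means that $\sigma<m(1-\mu)\coth c$. Some $\sigma$ satisfies both exactly when (5.2) holds, so the first assertion follows from (1.4). As $\mu\to1$, the least solution of (5.2) tends to infinity. Since $m\tanh(c/m)\to c$, we obtain (5.3). □

Formula (5.3) is the same as (1.5). Let $m_b(\mu,\epsilon)$ be the least $m$ for which (1.3), with $\bar\mu=\mu$, is below $\epsilon$. Table 5.1 compares the two numbers for the value of $\bar\mu$ used in [10, Table 3.2].

**Table 5.1.** *Iterations needed to bring the $A^{1/2}$-norm below $\epsilon$, for $\mu=.98$*

| $\epsilon$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $10^{-16}$ |
|---|---|---|---|---|
| $m_b$ | 19 | 31 | 56 | 103 |
| $m^*$ | 11 | 15 | 21 | 29 |

For this $\mu$, we have $m^*\le50$ for every $\epsilon$. Indeed, the infimum (1.4) is zero for the Gauss–Seidel method whenever $m(1-\mu)\ge1$.

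When $\bar\mu$ is left free, the same construction describes the whole sequence of $A^{1/2}$-norms.

**Theorem 5.3.** *Fix $0<\omega<2$. A real sequence $(\nu_m)_{m\ge1}$ is a termwise limit of sequences $(\|\mathcal L_\omega^m\|_{A^{1/2}})_{m\ge1}$ belonging to real positive definite matrices if and only if*

$$
\nu_1\le1,\qquad \nu_{j+m}\le\nu_j\nu_m,\qquad \nu_m\ge|\omega-1|^m\qquad(j,m\ge1).\tag{5.4}
$$

*Proof.* The identity (3.2) holds for any initial vector, so $\|\mathcal L_\omega\|_{A^{1/2}}\le1$. Together with submultiplicativity and Kahan's bound, this proves necessity.

For sufficiency, we use Wallen's weighted shift with prescribed power norms (see Halmos [7]). Fix $n\ge1$ and put $\nu_0=1$. On a space with orthonormal basis $e_0,\dots,e_n$, let

$$
We_{j-1}=(\nu_j/\nu_{j-1})e_j\quad(1\le j\le n),\qquad We_n=0,
$$

where $0/0$ is read as $0$. The nonzero weights of $W^m$ have the form $\nu_{j+m}/\nu_j\le\nu_m$, and $\|W^me_0\|=\nu_m$ for $m\le n$. Thus $\|W^m\|=\nu_m$ for $m\le n$.

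Let $0<t_1<1$, and let $T$ move along straight segments from $(1-\omega)I$ to $0$ and then to $t_1W$. Lemma 2.1 and Theorem 4.3 give real positive definite matrices along which

$$
\|\mathcal L_\omega^m\|_{A^{1/2}}\to\max\{|\omega-1|^m,\ t_1^m\nu_m\},\qquad m\le n.
$$

Let $t_1\to1$ and $n\to\infty$, and take a diagonal sequence. □

**6. Reordering Matrices of the Form (1.1).** The matrices in Theorem 5.1 need not have Property A, and their Jacobi iterations need not converge. We now return to the matrices of [10] and allow only their ordering to change.

Let $m_A(\mu,\epsilon)$ be the least $m$ such that $\|\mathcal L_\omega^m\|_{A^{1/2}}<\epsilon$ for some $0<\omega<2$ and some real positive definite matrix with Property A and $S(B)=\mu$, taken in any ordering.

**Theorem 6.1.** *If $0<\epsilon<1$ is fixed and $c=\frac12\log(1/\epsilon)$, then*

$$
m_A(\mu,\epsilon)\sim\left(\frac{c\tanh c}{1-\mu}\right)^{1/2},\qquad\mu\to1.\tag{6.1}
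$$

The proof uses the admissible matrices $L=\frac12(I-A-K)$ for which

$$
A=\begin{pmatrix}H&0\\0&2I-H\end{pmatrix},\qquad
K=\begin{pmatrix}K_1&\rho I\\-\rho I&-K_1\end{pmatrix}.\tag{6.2}
$$

Here, $H$ is Hermitian with $0<H<2I$, $K_1$ is skew-Hermitian, and $\rho$ is real. Interchanging the two blocks changes the signs of both $I-A$ and $K$. Hence, $L$ is unitarily similar to $-L$.

Fix $\gamma>0$ and $\tau\ge1$. For a large even integer $m$, choose $\omega$ so that $\sigma=\gamma/m$. If $Z$ is a matrix with $\operatorname{Re}Z$ positive definite, then $G=\operatorname{Re}(Z^{-1})$ is positive definite, and we may write

$$
Z^{-1}=G^{1/2}(I+Q)G^{1/2},\qquad Q^*=-Q.
$$

With $Z$ we associate the matrices (6.2) in which

$$
H=\frac{\gamma}{2m^2}\,G^{-1},\qquad K_1=\sigma Q,\qquad\rho=\tau\sigma.\tag{6.3}
$$

**Lemma 6.2.** *Let $Z$ range over a compact set of matrices of fixed order such that $\operatorname{Re}Z$ is positive definite, $\|e^{-Z}\|\le e^{-2\gamma}$ and $1+\|Q\|^2\le\tau^2$. Then the matrices given by (6.2) and (6.3) are admissible for large even $m$, and, uniformly in $Z$,*

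$$
\|\mathcal L_\omega^m\|_{A^{1/2}}\le e^{-2\gamma}+O(1/m).
$$

*Proof.* We have $0<H<I$ for large $m$, which gives admissibility. Let $V=\tau\gamma^{1/2}G^{1/2}$. The blocks of the matrix $Y$ in (2.3) are

$$
Y_{11}=2mZ^{-1},\qquad Y_{12}=-Y_{21}=V+O(m^{-2}),\qquad Y_{22}=\frac{\gamma}{2m}(I-Q)+O(m^{-3}).
$$

Thus $(I+Y_{11})^{-1}=Z/(2m)+O(m^{-2})$. Since $VZV=\tau^2\gamma(I+Q)^{-1}$, the Schur complement of $I+Y_{11}$ in $I+Y$ is

$$
I+\frac{Z'}{2m}+O(m^{-2}),\qquad Z'=\gamma\{I-Q+\tau^2(I+Q)^{-1}\}.
$$

Inverting $I+Y$ by blocks, we find that $T=A^{1/2}\mathcal L_\omega A^{-1/2}$ satisfies

$$
T=\begin{pmatrix}I&0\\0&-I\end{pmatrix}+\frac1m\begin{pmatrix}-Z&ZV\\-VZ&Z'\end{pmatrix}+O(m^{-2}).
$$

The off-diagonal terms of order $1/m$ cancel on squaring, so that

$$
T^2=I-\frac2m\,(Z\oplus Z')+O(m^{-2}).
$$

As $m$ is even, it follows that $T^m=(e^{-Z}\oplus e^{-Z'})+O(1/m)$. All these estimates are uniform by compactness.

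Finally, $\operatorname{Re}\{(I+Q)^{-1}\}=(I+Q^*Q)^{-1}\ge\tau^{-2}I$. Hence, $\operatorname{Re}Z'\ge2\gamma I$ and $\|e^{-Z'}\|\le e^{-2\gamma}$. □

*Proof of Theorem 6.1.* Since $m_A\ge m^*$, the lower estimate follows from (5.3). For the upper estimate, fix $\gamma>c$ and $\kappa>\gamma\tanh\gamma$. For each large even $m$, with $\sigma=\gamma/m$, we construct a path of matrices of the form (6.2). It begins at a matrix with $\bar\mu>1-\kappa/m^2$ and ends at a nilpotent $L$.

Let $Z_0$ be the lower triangular matrix of order $2l+1$ whose diagonal elements are $2\gamma+2\pi ik$, $|k|\le l$, and whose elements below the diagonal all equal $4\gamma$. (This is a triangular model of Livšic's type.) Its eigenvalues are distinct, and so $e^{-Z_0}=e^{-2\gamma}I$.

Every element of $\operatorname{Re}Z_0$ equals $2\gamma$. Consequently, both $\operatorname{Re}Z_0$ and

$$
\operatorname{Re}(Z_0^{-1})=Z_0^{-1}(\operatorname{Re}Z_0)(Z_0^{-1})^*
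$$

are positive semidefinite of rank one. The norm of the latter is therefore its trace:

$$
\|\operatorname{Re}(Z_0^{-1})\|=\frac12\sum_{|k|\le l}\frac{\gamma}{\gamma^2+\pi^2k^2}\ \longrightarrow\ \frac12\coth\gamma,\qquad l\to\infty .
$$

We can thus fix $l$, and then $0<t_0<2\gamma$, so that

$$
\|\operatorname{Re}\{(Z_0+t_0I)^{-1}\}\|>\gamma/(2\kappa).
$$

For $Z=Z_0+t_0I$, the matrix $H$ in (6.3) has an eigenvalue below $\kappa/m^2$. Hence, $\bar\mu>1-\kappa/m^2$. The path begins at this matrix and has four pieces, the first three of which are given by (6.3).

(i) Let $Z=Z_0+tI$, with $t$ increasing from $t_0$ to $2\gamma$. Here, $e^{-Z}=e^{-2\gamma-t}I$.

(ii) Let $Z=uZ_0+2\gamma I$, with $u$ decreasing from $1$ to $0$. Here, $\operatorname{Re}Z\ge2\gamma I$, so $\|e^{-Z}\|\le e^{-2\gamma}$.

The matrices $Z$ in (i) and (ii) do not depend on $m$ or $\tau$. We fix $\tau\geq1$ so that $\tau^2\ge1+\|Q\|^2$ for all of them.

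(iii) Let $Z=\zeta I$, so that $Q=0$, with $\zeta$ increasing from $2\gamma$ to

$$
\zeta_m=\frac{2m^2}{\gamma}\{1-(1-w_0)^{1/2}\},\qquad w_0=(1+\tau^2)\sigma^2 .
$$

For large $m$, we have $w_0/2\le1-(1-w_0)^{1/2}\le w_0$, and so $2\gamma\le\zeta_m\le2(1+\tau^2)\gamma$.

The matrices $Z$ in these three pieces lie in a compact set which is independent of $m$ and satisfies the hypotheses of Lemma 6.2. The $A^{1/2}$-norm of $\mathcal L_\omega^m$ is therefore at most $e^{-2\gamma}+O(1/m)$ along them.

(iv) In (6.2), take

$$
K_1=0,\qquad H=(1-b)I,\qquad b=(1-w)^{1/2},\qquad w=\sigma^2+\rho^2,
$$

with $\rho$ increasing from $\tau\sigma$ to $((1-\sigma^2)/2)^{1/2}$. This piece begins where (iii) ends. The matrices now split into identical $2\times2$ blocks. By (2.2), the characteristic polynomial of one block of $\mathcal L_\omega$ is proportional to

$$
\begin{aligned}
\det\{(\lambda-1)(\sigma I+K)+(\lambda+1)A\}
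&=(\lambda-1)^2(\sigma^2+\rho^2)+2\sigma(\lambda^2-1)+(\lambda+1)^2(1-b^2)\\
&=2(\sigma+w)\lambda^2-2(\sigma-w).
\end{aligned}
$$

By the Cayley–Hamilton theorem, $\mathcal L_\omega^2=\dfrac{\sigma-w}{\sigma+w}\,I$. Since $2\sigma^2\le w\le(1+\sigma^2)/2$, we have $g\le w/\sigma\le1/g$, where $g=2\sigma/(1+\sigma^2)$. Hence,

$$
\|\mathcal L_\omega^m\|_{A^{1/2}}\le\left(\frac{1-g}{1+g}\right)^{m/2}=\left(\frac{1-\sigma}{1+\sigma}\right)^m\le e^{-2\gamma}.
$$

At the end of this piece, $b=\rho$ and

$$
L=\frac b2\begin{pmatrix}I&-I\\ I&-I\end{pmatrix}.
$$

This matrix is nilpotent, and $\bar\mu(L)=b<2^{-1/2}$.

Now let $\mu$ be close to one, and let $m$ be the least even integer with $m^2(1-\mu)\ge\kappa$. The reversed path satisfies the hypotheses of Corollary 4.4, including the one for Property A. Along it, $\|\mathcal L_\omega^m\|_{A^{1/2}}\le e^{-2\gamma}+O(1/m)$, and this bound is below $\epsilon=e^{-2c}$ when $m$ is large. Therefore $m_A(\mu,\epsilon)\le m$, and

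$$
\limsup_{\mu\to1}\,(1-\mu)\,m_A(\mu,\epsilon)^2\le\kappa .
$$

Letting $\kappa\to\gamma\tanh\gamma$ and then $\gamma\to c$, we obtain (6.1). □

Each of these matrices, when put back in the form (1.1), has the norms (1.3). We can therefore state the largest saving that reordering allows.

**Corollary 6.3.** *If $0<\epsilon<1$, and $t_\epsilon$ is the positive root of $t-\operatorname{arsinh}t=2c$, then*

$$
\lim_{\mu\to1}\frac{m_b(\mu,\epsilon)}{m_A(\mu,\epsilon)}=\frac{t_\epsilon}{(8c\tanh c)^{1/2}}.\tag{6.4}
$$

*As $\epsilon\to0$, the right side is asymptotic to $\frac12(\log(1/\epsilon))^{1/2}$.*

*Proof.* As $\mu\to1$, both $-\log r$ and $s$ in (1.3) are asymptotic to $(8(1-\mu))^{1/2}$. If $m(8(1-\mu))^{1/2}\to t$, then (1.3) tends to $\exp(\operatorname{arsinh}t-t)$. This limit is strictly decreasing in $t$, and (1.3) is nonincreasing in $m$. Thus $m_b\sim t_\epsilon(8(1-\mu))^{-1/2}$, and (6.4) follows from (6.1). Finally, $t_\epsilon\sim2c$ as $\epsilon\to0$. □

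For matrices of the form (1.1), we have $S(\mathcal L_\omega)\ge r$ for every $0<\omega<2$ [10, (3.11)]. A different fixed parameter in the red-black ordering therefore cannot replace $t_\epsilon$ in (6.4) by less than $2c$. So the factor $\frac12(\log(1/\epsilon))^{1/2}$ is the same if the red-black method is given its best fixed parameter.

**7. Variable Relaxation Parameters.** Kincaid [10] closes by noting that the norms can be improved by varying the parameter. In the present problem, this removes the lower bound (1.5) altogether: three iterations can suffice, however close $\bar\mu$ is to one.

**Theorem 7.1.** *If $\sqrt3/2\le\mu<1$, $2/(2-\mu)\le\omega<2$ and $0\le\beta\le1$, then*

$$
\inf_{\bar\mu=\mu}\|\mathcal L_1\mathcal L_\omega\mathcal L_1\|_{A_\beta^{1/2}}=0,
$$

*the infimum being over real positive definite matrices of all orders.*

*Proof.* Let $L=ue_1^T$, where $u=(z,y)^T$ is real. Then $\bar\mu(L)=z+(z^2+y^2)^{1/2}$. If $L$ is admissible, then

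$$
\mathcal L_1=(1-z)^{-1}(1,y)^Tu^T .
$$

Hence, $\mathcal L_1\mathcal L_\omega\mathcal L_1=0$ whenever $u^T\mathcal L_\omega(1,y)^T=0$.

Put $\theta=\omega-1$ and $h=z+\omega y^2$. We have

$$
u^T(I-\omega L)^{-1}=\Big(\frac{h}{1-\omega z},\ y\Big),\qquad
((1-\omega)I+\omega L^T)\binom1y=\binom{h-\theta+\theta z}{-\theta y}.
$$

Multiplying these, we obtain

$$
(1-\omega z)\,u^T\mathcal L_\omega(1,y)^T=h^2-\theta(1-2z)h-\theta(z^2+y^2).\tag{7.1}
$$

The right side is a quadratic in $y^2$, with leading coefficient $\omega^2$ and constant term $z(\omega z-\theta)$. For $0\le z\le\mu/2$, the constant term is nonpositive, because $\mu/2\le\theta/\omega$. The larger root is then nonnegative and continuous in $z$. Let $y(z)$ be its nonnegative square root.

This defines a path on which (7.1) vanishes. At $z=0$, the matrix $L$ is nilpotent, and $\bar\mu(L)=(1-\omega^{-2})^{1/2}<\sqrt3/2\le\mu$. At $z=\mu/2$, we have $\bar\mu(L)\ge2z=\mu$. The theorem now follows from Corollary 4.4. □
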